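# The √N Transition in the Evolutionary Minority Game: Rigorous Results for Uniform Initial Wealth at Intermediate Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the evolutionary minority game (EMG), with a continuum of uniformly redrawn strategies, passes from clustering to self-segregation when the wealth threshold $|d|$ is of order $\sqrt N$. The results hold for every fixed reward-to-fine ratio $0\le R<1$ as the number of agents $N$ tends to infinity. The initial wealth is uniform on $[d,0]$, and the game is observed at times of order $N^{1/2+\gamma}$, $0<\gamma<1/8$, after a diverging number of generations. Let $|d|\sim\kappa(1-R)\sqrt N$ with $\kappa>0$ fixed. For $\kappa\le1/6$ cautious strategies are more frequent than extreme ones. For $\kappa\ge\kappa_0(R)$ the order is reversed, and the distribution is close to an explicit U shape. For $R=0$ the leading deviation from the uniform distribution is exactly a parabola. Its coefficient is governed by a one-dimensional random walk and changes sign between $\kappa=0.27$ and $\kappa=0.32$.

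---

When many agents compete for a limited resource, each of them adapts to an environment made by all the others. Traders choosing a side of the market and drivers choosing a route are familiar examples. The minority game [1] reduces this situation to a repeated binary choice in which the less popular option wins. If unsuccessful agents may replace their strategies, a basic question is whether selection produces a population of moderates or two camps of extremists.

This letter treats the EMG of Johnson, Hui, Jonson and Lo [2], with the unequal payoffs of Hod and Nakar [3]. An odd number $N$ of agents share a prediction of the winning option. An agent with strategy $p\in[0,1]$ follows the prediction with probability $p$ and opposes it otherwise, independently of the others. Members of the minority gain $R$ and members of the majority lose $1$. An agent whose wealth falls below $d<0$ draws a new $p$ uniformly from $[0,1]$ and restarts with wealth zero. We record actions relative to the prediction, so the rule that generates it plays no role.

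Simulations at $R=1$ show self-segregation: the strategy distribution $P(p)$ is largest near $p=0$ and $p=1$ [2]. Lo, Hui and Johnson traced this to the market impact of an agent's own action [4]. For $R<1$ the agents can instead cluster around $p=1/2$ [3], which Nakar and Hod related to oscillating winning probabilities [5,6]. Chen, Wang and Yuan [7,8] found numerically that the variance $\sigma_p^2$ of $P$ crosses the uniform value $1/12$ at
$$|d_c|=A(1-R)\sqrt N,\tag{1}$$
with $A$ of order one. They explained this by comparing extreme and cautious agents in a model with three strategies, treating the imbalance between the extreme groups as a random walk with error-function jump probabilities. These theories are heuristic, and we know of no proof of the transition in the EMG itself. We give one, in the regime described next.

We begin with the results. Fix $R\in[0,1)$, $\kappa>0$ and $\gamma\in(0,1/8)$, and let $N\to\infty$ with
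$$\frac{|d|}{(1-R)\sqrt N}\to\kappa .$$
Initially the strategies are uniform on $[0,1]$ and the wealths are uniform on $[d,0]$, all independent. Spreading the wealth prevents the whole population from reaching the threshold together. Let $\Theta=\lceil N^{1/2+\gamma}\rceil$, and let $P(p)$ be the probability density of the strategy of a random agent at a random time in $[\Theta,2\Theta)$. A strategy lasts about $2\kappa\sqrt N$ rounds, so by then the population has been replaced of order $N^\gamma$ times. By symmetry $P(p)=P(1-p)$.

Write $F[I]$ for the mean of a function $F$ over an interval $I$, and $\varphi,\Phi$ for the standard normal density and distribution function. Put
$$\epsilon=\frac{1-R}{1+R},\qquad U(p)=(2p-1)^2-\tfrac13 .$$

**Theorem 1.** *In this setting the following hold.*

*(a) Clustering. If $\kappa\le1/6$, then for all sufficiently small $\delta>0$*
$$\liminf_{N\to\infty}\sqrt N\,\Big(P[\tfrac12-\delta,\tfrac12+\delta]-P[0,\delta]\Big)>0 .$$
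*If also $R\le R_0$, where $R_0>0$ is an absolute constant, then $\sigma_p^2<1/12$ for large $N$.*

*(b) Self-segregation. There are $\kappa_0$ and $C$, depending only on $R$, such that for $\kappa\ge\kappa_0$ and every interval $I$*
$$\limsup_{N\to\infty}\Big|\epsilon\sqrt N\,(P[I]-1)-\sqrt{3/\pi}\;U[I]\Big|\le C\kappa^{-1/3}.\tag{2}$$
*Moreover, for fixed $\delta\le1/8$ and large $N$, we have $P[0,\delta]>P[\frac12-\delta,\frac12+\delta]$ and $\sigma_p^2>1/12$.*

For $R=0$ a walk of the form proposed in Ref. [7] becomes exact. Put $\ell=1/(2\sqrt6\,\kappa)$ and consider the chain
$$z\to z-\ell\ \text{ with probability }\Phi(z),\qquad z\to z+\ell\ \text{ with probability }\Phi(-z).\tag{3}$$
On each lattice $\alpha+\ell\mathbb Z$ it has a unique stationary law $Q_\alpha$, determined by $Q_\alpha(z)\Phi(-z)=Q_\alpha(z+\ell)\Phi(z+\ell)$. Let $J_-$ and $J_+$ be the infimum and supremum over $\alpha$ of $J(\alpha)=\sum_zQ_\alpha(z)\varphi(z)$.

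**Theorem 2.** *In the same setting let $R=0$. There are numbers $J_N$, with all limit points in $[J_-,J_+]$, such that for every interval $I$*
$$\sqrt N\,(P[I]-1)=\sqrt6\,\big(J_N-\ell/2\big)\,U[I]+o(1).\tag{4}$$
*We have $J_+<\ell/2$ for $\kappa\le0.27$, and $J_->\ell/2$ for $\kappa\ge0.32$. For large $N$, $\sigma_p^2<1/12$ in the first case and $\sigma_p^2>1/12$ in the second.*

At $\ell=0.655$ both $J(0)$ and $J(\ell/2)$ equal $0.3251$ to four places, which suggests $A\approx0.314$ at $R=0$. This value is numerical and is not part of the theorem.

The mechanism is the competition between market impact and market inefficiency described in Ref. [7]. An agent decides the outcome about once in $\sqrt N$ rounds, which shortens a cautious life by a number of rounds of order $\kappa$. On the other hand, agents tend to reach the threshold just after the market has moved against them, and this costs extreme agents more. Both effects are of order one in a lifetime of order $\sqrt N$. We therefore need lifetimes to within $o(1)$, in an environment that the agents themselves generate. We first show that the population remains evenly spread in wealth, and then derive a balance formula from which both theorems follow.

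We now set up the notation. Call $x=2p-1$ the type of an agent, and put $\nu=1-x^2$, $\langle f\rangle=\frac12\int_{-1}^1f(x)\,dx$, and
$$D=\frac{2|d|}{1+R},\qquad T=\frac D\epsilon,\qquad b=\frac NT,\qquad \rho=\frac ND,\qquad \sigma=\sqrt{2N/3}.$$
These five numbers are of order $\sqrt N$, and $T\sim2\kappa\sqrt N$.

We regard a change of strategy as the retirement of one agent and the birth of another. Agent $i$ is born at time $u_i$, and in each round $t>u_i$ plays $a_i(t)=\pm1$ with mean $x_i$. Let $s_t$ be the majority action of the $N$ active agents, and let $B_t$ be the number of births in rounds $1,\dots,t$. Set
$$H_t=s_1+\dots+s_t,\qquad S_t=\sum_{\text{active}}x_i,\qquad z_t=S_t/\sigma .$$
Let $y_i$ be the wealth above the threshold, in units of $(1+R)/2$. Then
$$y_i(t)=y_i(t-1)-\epsilon-a_i(t)s_t .$$
An agent retires when $y_i$ first becomes negative, and its successor starts at $D$.

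Two devices simplify the counting without affecting the game. First, retired agents continue to draw actions and update $y_i$, although they no longer count towards the majority. A retired agent with $y_i(t)\ge0$ is called a *ghost*. Second, at time $0$ we add $N$ retired agents, with independent uniform types and $y_i(0)$ uniform on $[-D,0)$. Unrestricted sums over $i$ include all agents born so far. The *nominal expiry time* of agent $i$ is $e_i=u_i+y_i(u_i)/\epsilon$. It equals $u_i+T$ if $u_i>0$.

"Whp" means with failure probability smaller than every power of $1/N$. We may intersect polynomially many such events, and ignore their complements in expectations of polynomially bounded quantities. The symbol $\tilde O$ hides a fixed power of $\log N$. Implied constants may depend on the fixed parameters, whereas constants written $C,c$ depend at most on $R$.

Besides the Azuma–Hoeffding, Chernoff and Berry–Esseen inequalities, we use the following local limit theorem [9]. If $Y$ is a sum of independent $\pm1$ variables and $v=1+\operatorname{Var}Y$, then for integers $k$ of the appropriate parity
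$$\Big|\Pr(Y=k)-\frac2{\sqrt v}\,\varphi\Big(\frac{k-\mathbb EY}{\sqrt v}\Big)\Big|\le\frac Cv .\tag{5}$$
In particular the atoms of $Y$ are at most $C/\sqrt v$, and neighbouring atoms differ by at most $C/v$.

We also apply Azuma's inequality in order of birth. Suppose that each function $\psi_i$ is bounded by one and is determined before $x_i$ is drawn, and that at most $n$ of them are nonzero. Then whp
$$\sum_i\psi_i(x_i)=\sum_i\langle\psi_i\rangle+\tilde O(\sqrt n).\tag{6}$$

Our first step is to separate the market impact from the agents' own noise. Let $\mathcal F_t$ be the history up to time $t$. For an active agent let $\eta_i(t)$ be the conditional probability that the other active agents tie in round $t+1$. For a retired agent put $\eta_i(t)=0$. An action affects the outcome only in a tie, so, as in Ref. [4],
$$\mathbb E\big[(a_i(t+1)-x_i)s_{t+1}\mid\mathcal F_t\big]=\nu_i\eta_i(t).\tag{7}$$

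By Harris's inequality, conditioning independent actions on a positive majority increases them stochastically, and conditioning on a negative majority decreases them. By Strassen's theorem each stochastic ordering is realized by a pointwise coupling [10]. In each round we can therefore construct auxiliary actions $\tilde a_i$ with $(a_i-\tilde a_i)s\in\{0,2\}$ which, given the past and the outcome $s$, are independent with means $x_i$. We include them in $\mathcal F_t$.

Call the event $a_i\ne\tilde a_i$ a *defect*. By (7) it has conditional probability $\nu_i\eta_i/2$. If $\Delta_i(t)$ counts the defects of agent $i$, then
$$y_i(t)=\epsilon(e_i-t)-x_i(H_t-H_{u_i})-Z_i(t)-2\Delta_i(t),\tag{8}$$
where $Z_i(t)=\sum_{u_i<r\le t}(\tilde a_i(r)-x_i)s_r$ is a martingale. Whp $|Z_i(t)-Z_i(t')|\le\sqrt{|t-t'|}\log N$ for all agents and all times up to $3\Theta$.

Next we control the population as a whole. Fix $K=N^{\gamma'}$ with $\gamma<\gamma'<1/8$, so that $K^2/\sqrt T$ is polynomially small. Let $t^*$ be the first time at which one of the bounds
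$$|H_t|\le K,\qquad |B_t-bt|\le bK,\qquad \Big|\sum_{\text{active}}\nu_i-\sigma^2\Big|\le N^{4/5}\tag{9}$$
fails. Until Lemma 2 is proved we consider only $t\le\min(t^*,3\Theta)$. By (5), $\eta_i\le C/\sqrt N$ before $t^*$.

The counting function $\mathcal N(u)=\#\{i:e_i\le u\}-N$ equals $bu+\tilde O(\sqrt N)$ for $|u|\le T$, whp, and equals $N+B_{\lfloor u-T\rfloor}$ for $u\ge T$. Hence $|\mathcal N(u)-bu|\le2bK$ for $-T\le u\le t+T/2$. Put $w=\sqrt T\log^2N$ and define the *cohort*
$$\mathcal C_t=\{i:|e_i-t|\le w\}.$$
It has $\tilde O(N^{3/4})$ members, whose ages are within $2w$ of $\min(t,T)$.

By (8), an agent with $e_i<t-w$ has $y_i(t)\le-\epsilon w/2$. No agent is therefore active for more than $2T$ rounds, and whp none has more than $\log^2N$ defects. Using (8) again, an agent with $e_i>t+w$ has had $y_i\ge\epsilon w/2$ throughout its life. Thus only cohort members can be ghosts or lie near the threshold.

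With $V=1+\nu\min(t,T)$, define functions of $x$ by
$$\Phi_i=\Phi\Big(\frac{\epsilon(e_i-t)}{\sqrt V}\Big),\qquad q_i=\frac1{\sqrt V}\,\varphi\Big(\frac{\epsilon(e_i-t)}{\sqrt V}\Big).$$
Both are even in $x$. For $t\ge T/2$ we have
$$\langle V^{-1/2}\rangle=O(T^{-1/2}),\qquad\langle V^{-1}\rangle=\tilde O(T^{-1}),\qquad\sum_{\mathcal C_t}q_i=\rho+O\big(\rho K/\sqrt V\big).\tag{10}$$
The last relation follows by integrating by parts against $\mathcal N$.

**Lemma 1.** *Let $f(x)$ and $j(x)$ be deterministic functions with $|f|\le1$ and $|j|\le3K$. Whp, for all $t\le\min(t^*,3\Theta)$,*
$$\sum_{\mathcal C_t}f(x_i)\mathbf 1\{y_i(t)\ge j(x_i)\}=\sum_{\mathcal C_t}\langle f\Phi_i\rangle-\rho\,\langle f\cdot(j+xH_t)\rangle+\sum_{\mathcal C_t}\langle xfq_i\rangle H_{u_i}+\tilde O(\rho).$$

*Proof.* By linearity take $f\ge0$. It suffices to treat $y_i+2\Delta_i$ in place of $y_i$. Indeed, the true sum lies between the corresponding sums for the levels $j$ and $j+2\log^2N$.

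Fix $t$ and an integer $h$ with $|h|\le K+1$. We prove the estimate on the event $H_t=h$. Let $\Lambda_{i,r}$ be the loss of an independent player of type $x_i$ in $t-r$ rounds with prescribed outcomes summing to $h-H_r$. Its law does not depend on the order of those outcomes. For $u_i\le r\le t$ put
$$G_i(r)=\Pr\{y-\Lambda_{i,r}\ge j(x_i)\}\quad\text{evaluated at } y=y_i(r)+2\Delta_i(r).$$
Freeze these processes if an outcome makes $H_t=h$ impossible. On $H_t=h$, $G_i(t)$ is the required indicator.

Given $\mathcal F_{r-1}$ and $s_r$, the increments $G_i(r)-G_i(r-1)$ are independent and centred. By (5) they are bounded by $C(1+\nu_i(t-r))^{-1/2}$. Since $\langle(1+\nu k)^{-1}\rangle\le C\log(k+2)/(k+1)$, Chernoff's bound for each $k$ gives whp
$$\sum_{\mathcal C_t}\ \sum_{0\le k\le2T}\frac1{1+\nu_ik}=\tilde O(N^{3/4}).\tag{11}$$
Azuma's inequality and (6) now yield
$$\sum_{\mathcal C_t}f(x_i)G_i(t)=\sum_{\mathcal C_t}\langle fG_i(u_i)\rangle+\tilde O(N^{3/8}).$$

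Suppose $t\ge T/2$. By Berry–Esseen,
$$G_i(u_i)=\Phi\Big(\frac{\epsilon(e_i-t)-x(h-H_{u_i})-j}{\sqrt V}\Big)+\tilde O(V^{-1/2}).$$
The main term is $\Phi_i-q_i\,[x(h-H_{u_i})+j]+O(K^2/V)$. Averaging over $x$, summing over the cohort and using (10) proves the claim.

Suppose $t<T/2$. The cohort then consists of agents born at time $0$, so $H_{u_i}=0$. Their expiry times are independent, with total density $b$, and $\mathbb E\Lambda_{i,0}=\epsilon t+x_ih$. Integrating over the initial wealth and applying Hoeffding's inequality gives
$$\sum_{\mathcal C_t}\langle fG_i(0)\rangle=\rho\,\langle f\cdot(\epsilon w-j-xh)\rangle+\tilde O(\rho),\qquad\sum_{\mathcal C_t}\langle f\Phi_i\rangle=\rho\epsilon w\langle f\rangle+\tilde O(\rho).$$
The claim follows in this case too. ∎

We can now show that the game corrects its own imbalances. Recent swings of the market are measured by
$$\Omega_t=\max_{0\le k\le t}\big(|H_t-H_{t-k}|-\epsilon k/2\big).$$

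**Lemma 2.** *Whp $t^*>3\Theta$, and for all $t\le3\Theta$ we have $\Omega_t=\tilde O(1)$, $S_t=\tilde O(\rho)$, and at most $\tilde O(\rho)$ ghosts.*

*Proof.* Define
$$\zeta_t=\frac3\rho\sum_{\mathcal C_t}\langle x^2q_i\rangle H_{u_i},\qquad X_t=H_t-\zeta_t .$$
We have $\zeta_t=0$ for $t<T-w$. By (10), $|\zeta_t|\le1+\max_{u\le t-T/2}|H_u|$. Each $q_i$ changes by $O(1/V)$ in one round, and is negligible at the edges of the cohort. Therefore $|\zeta_t-\zeta_{t-1}|=\tilde O(K/\sqrt T)$.

Apply Lemma 1 with $f=x$ and $j=0$, and apply (6) to the agents with $e_i>t+w$. This gives
$$\hat S_t:=\sum_ix_i\mathbf 1\{y_i(t)\ge0\}=-\tfrac13\rho X_t+\tilde O(\rho).$$

The difference $\hat S_t-S_t$ is the sum of the types of the ghosts. A ghost that retired at time $t-k$ satisfies
$$0\le y_i(t)<|x_i|\,\Omega_t+\big[Z_i(t-k)-Z_i(t)-\epsilon k/2\big].\tag{12}$$
The bracket is at most $\epsilon^{-1}\log^2N$. Subtract the cases $j=0$ and $j=|x|\lceil\Omega_t\rceil+\epsilon^{-1}\log^2N$ of Lemma 1, with a union bound over the value of $\lceil\Omega_t\rceil$. There are at most $\rho\Omega_t+\tilde O(\rho)$ ghosts. Since $\langle x^2\mathbf 1_{x>0}\rangle=1/6$, the sum of $|x_i|$ over the ghosts of either sign is at most $\rho\Omega_t/6+\tilde O(\rho)$. The two signs contribute oppositely to $\hat S_t-S_t$, so
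$$\big|3S_t/\rho+X_t\big|\le\tfrac12\Omega_t+\mathcal E\tag{13}$$
with $\mathcal E=\tilde O(1)$.

Introduce the discounted maximum $M_t=\max_{0\le k\le t}(|X_{t-k}|-\epsilon k/8)$, and define $\theta>0$ by $1-4\theta=(1+\epsilon/4)^{-1}$. Since $\zeta$ moves by less than $\epsilon/8$ per round,
$$\Omega_t\le\max_k\min\big(k,\;2M_t-\epsilon k/4\big)\le2(1-4\theta)M_t .$$
Substituting in (13) gives a restoring force:
$$|X_t|\ge(1-2\theta)M_t\ \text{ and }\ M_t\ge\mathcal E/\theta\quad\Longrightarrow\quad S_t\operatorname{sgn}X_t\le-\theta\rho M_t/3 .\tag{14}$$

Now $M_{t+1}=\max(|X_{t+1}|,M_t-\epsilon/8)$, so $M$ can increase only when $|X_t|>M_t-2$. If in addition $M_t\ge(\mathcal E+\log N)/\theta$, then (14) and Hoeffding's inequality force $s_{t+1}=-\operatorname{sgn}X_t$ whp, and $M$ does not increase. Hence $M_t=\tilde O(1)$. This gives the stated bounds on $\Omega_t$, $S_t$ and the ghosts, and also
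$$|H_t|\le\max_{u\le t-T/2}|H_u|+\tilde O(1).$$

The $N+B_t$ retired agents are the ghosts together with the agents having $y_i(t)<0$. Lemma 1 with $f=1$ and $j=0$ shows that $B_t$ equals, up to $\tilde O(\rho)$, an average of $\mathcal N(t+\xi)$ over a symmetric distribution of $\xi\in[-w,w]$. Thus
$$|B_t-bt|\le\max_{u\le t-T/2}|B_u-bu|+\tilde O(\rho).$$
Iterating these two inequalities $O(N^\gamma)$ times gives $H_t=\tilde O(N^\gamma)$ and $B_t-bt=\tilde O(bN^\gamma)$. Finally, (6) and the size of the cohort give $\sum_{\text{active}}\nu_i=\sigma^2+\tilde O(N^{3/4})$. All three bounds in (9) thus hold at time $\min(t^*,3\Theta)$, so $t^*>3\Theta$. ∎

The errors in Lemma 1 are larger than the effect we seek, so we need a finer description near the threshold. For $t\ge2T$, a cohort member has $y_i(t)\in y_i^0+2\mathbb Z$, where
$$y_i^0=\big(D+(1-\epsilon)(t-u_i)\big)\bmod2\ \in[0,2).$$

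**Lemma 3.** *For $2T\le t\le3\Theta$ there is an $\mathcal F_t$-measurable $\mathcal R_t\ge0$, with $\mathbb E\mathcal R_t=\tilde O(N^{3/8})$, having the following property. If $|\psi(x,y)|\le1$ and $\psi$ vanishes for $|y|>n$, where $1\le n\le3K$, then whp*
$$\sum_i\psi(x_i,y_i(t))=2\sum_{\mathcal C_t}\Big\langle q_i\sum_{k\in\mathbb Z}\psi(x,y_i^0+2k)\Big\rangle+O(n\mathcal R_t).$$

*Proof.* Repeat the proof of Lemma 1 with $G_i(r)=\mathbb E\,\psi(x_i,y-\Lambda_{i,r})$, now evaluated at $y=y_i(r)$. The centred increments and the application of (6) contribute $\tilde O(nN^{3/8})$.

A defect in round $r$ changes $G_i$ by at most $Cn/(1+\nu_i(t-r))$, by (5). The sum of $1/(1+\nu_i(t-r))$ over all defects of cohort members depends on neither $\psi$ nor $h$. By (11) its expectation is $\tilde O(N^{-1/2}N^{3/4})$. Let $\mathcal R_t$ be this sum plus a deterministic term $\tilde O(N^{3/8})$.

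Finally, (5) shows that each atom occurring in $G_i(u_i)$ equals $2q_i+\tilde O(K/V)$. By (10) these errors total $\tilde O(nKN^{1/4})$, which is also admissible. ∎

In particular, on average at most $3\rho$ agents have $0\le y_i(t)<2$. Only these agents can retire in the next round.

We record two further consequences. An overline denotes expectation followed by averaging over $\Theta\le t<2\Theta$. First, for bounded $f$ and bounded piecewise continuous $\chi$,
$$\overline{\sum_{\mathcal C_t}\langle fq_i\rangle\,\chi(y_i^0)}=\rho\,\langle f\rangle\,\chi_N+o(\rho),\tag{15}$$
where $\chi_N$ is the long-run mean of $\chi$ along the sequence $(D+(1-\epsilon)k)\bmod2$. To see this, sum over $t$ for one agent. The sequence is periodic or equidistributed, so its block averages converge uniformly in the starting point. For $|x|<1$ the weight $q_i$ varies on the scale $\sqrt T$ and has sum $1/\epsilon+o(1)$. Its sum is bounded uniformly in $x$. There are $(1+o(1))b\Theta$ agents with $e_i\in[\Theta,2\Theta)$, and those within $w$ of the endpoints are negligible.

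Second, let $\omega(y)=\min(1,y_+/2)$ if $R>0$ and $\omega(y)=\mathbf 1\{y\ge0\}$ if $R=0$. Put $\Xi_t=\sum_ix_i\omega(y_i(t))$. Then for $2T\le t<3\Theta$
$$\mathbb E\big|\Xi_{t+1}-\Xi_t+\tfrac13\rho s_{t+1}\big|=\tilde O(N^{3/8}).\tag{16}$$
Indeed, the increment involves only newborn agents and agents with $|y_i(t)|\le4$, and their expected number is $O(\rho)$. The new types, the fluctuations of the $\tilde a_i$ and the defects therefore contribute $O(\sqrt\rho)$ in mean. For a loss $\xi=\epsilon\pm1$ and any $y$,
$$\sum_k[\omega(y+2k-\xi)-\omega(y+2k)]=-\xi/2 .$$
By Lemma 3 the remaining part of the increment is $-\sum_{\mathcal C_t}\langle q_i\,x(\epsilon+xs_{t+1})\rangle+O(\mathcal R_t)$, and (10) gives (16).

We come to the balance formula. Define
$$J_N=\overline{\varphi(z_t)},\qquad\mathcal G(f)=\frac1\rho\,\overline{\sum_{\text{ghosts}}f(x_i)},\qquad\langle fP\rangle=\int_0^1f(2p-1)P(p)\,dp .$$

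**Lemma 4.** *For every bounded even $f$ with $\langle f\rangle=0$,*
$$D\,\langle fP\rangle=\Big(2\sqrt6\,\kappa J_N-\frac1{2\epsilon}\Big)\langle x^2f\rangle-\mathcal G(f)+o(1).\tag{17}$$

The term containing $J_N$ is the market impact. The other two terms account for market inefficiency and for the overshoot below the threshold.

*Proof.* Choose a smooth nondecreasing $g_1$ with $g_1(y)+g_1(-y)=1$ and $g_1=1$ on $[1,\infty)$. Put $g(y)=g_1(y/K)$ and $v_i(t)=y_i(t)+x_iH_t$. Then
$$\sum_{\text{active}}f(x_i)=\sum_if(x_i)g(v_i)+\sum_if(x_i)\big[\mathbf 1\{y_i\ge0\}-g(y_i+x_iH_t)\big]-\sum_{\text{ghosts}}f(x_i).\tag{18}$$
The average of the left side is $\rho D\langle fP\rangle$.

Apply Lemma 3 to the second sum on the right, with a union bound over $H_t$. The lattice sum that occurs is $F(y_i^0+xH_t)$, where
$$F(y)=\sum_k\big[\mathbf 1\{k\ge0\}-g(y+2k)\big].$$
We have $F(1)=0$, $F(y+2)=F(y)-1$ and $F'=-\frac12+O(1/K)$. Hence $F(y)=(1-y)/2+O(1/K)$. The term $xH_t$ drops out because $fq_i$ is even. By (15) and $\langle f\rangle=0$, the term $1-y_i^0$ averages to $o(\rho)$. Also $K\,\mathbb E\mathcal R_t=o(\rho)$. So the second sum in (18) is negligible.

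For the first sum we follow one agent through its life. The increment of $v_i$ is $-\epsilon-(a_i-x_i)s$. By (7) its conditional mean is $-\epsilon-\nu_i\eta_i$, and its conditional second moment is $\epsilon^2+\nu_i+O(N^{-1/2})$. Let $\hat g(v)=\int_{-\infty}^vg$, which equals $v$ for $v\ge K$. By Taylor's formula the conditional mean increments of $\hat g(v_i)$ and $g(v_i)$ are, respectively,
$$-(\epsilon+\nu_i\eta_i)\,g(v_i)+\tfrac12(\epsilon^2+\nu_i)\,g'(v_i)\qquad\text{and}\qquad-\epsilon g'(v_i),$$
with errors $O(K^{-2})\mathbf 1\{|v_i|\le K+3\}$. The expected time spent in this strip is $O(K)$, since the steps are bounded and the drift is at most $-\epsilon$.

Sum both relations over the $2T$ rounds following birth, after which $v_i<-K$ whp. The second gives $\mathbb E\sum_tg'(v_i)=1/\epsilon+o(1)$. The first then gives
$$\epsilon\,\mathbb E\sum_tg(v_i(t))=D+x_iH_{u_i}+\frac{\epsilon^2+\nu_i}{2\epsilon}-\nu_i\,\mathbb E\sum_t\eta_i(t)g(v_i(t))+o(1),\tag{19}$$
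with expectations conditional on $\mathcal F_{u_i}$. By (5) and (9), every active agent has $\eta_i(t)=\frac2\sigma(\varphi(z_t)+o(1))$. Since $w=o(\sqrt N)$, the last sum in (19) equals $\frac2\sigma\sum_{u_i\le t<e_i}\varphi(z_t)+o(1)$.

It remains to add up the agents. Any quantity determined before $x_i$ is drawn has zero expectation when multiplied by $f(x_i)$ or by $x_if(x_i)$. We may therefore subtract $\mathbf 1\{t<e_i\}$ from $g(v_i(t))$ in (18). The difference vanishes unless $|t-e_i|\le w$. Thus the sum over $t\in[\Theta,2\Theta)$ may be replaced by the complete sums (19) for the agents with $e_i\in[\Theta,2\Theta)$, at a cost $O(bw^2)=o(\rho\Theta)$.

Only the terms of (19) containing $\nu_i$ survive. By (6) and (9), the sum of $f(x_i)\nu_i$ over the agents with $u_i\le t<e_i$ is $N(\langle f\nu\rangle+o(1))$. Exchanging the sums over $i$ and $t$ in the impact term, and using $T=o(\Theta)$, we obtain
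$$\overline{\sum_if(x_i)g(v_i)}=\frac{\langle f\nu\rangle}\epsilon\Big(\frac b{2\epsilon}-\frac{2N}\sigma J_N\Big)+o(\rho).$$
Now use $b/\epsilon=\rho$, $2T/\sigma\to2\sqrt6\,\kappa$ and $\langle f\nu\rangle=-\langle x^2f\rangle$. ∎

For an interval $I$, let $f_I$ be the even part of $\mathbf 1_I/|I|$, minus one, regarded as a function of $x$. Then
$$\langle f_IP\rangle=P[I]-1,\qquad\langle x^2f_I\rangle=U[I],\qquad\langle|f_I|\rangle\le2 .$$
The choice $f=x^2-\frac13$ gives $\langle fP\rangle=4(\sigma_p^2-\frac1{12})$ and $\langle x^2f\rangle=4/45$.

We apply the formula first to $R=0$, where wealth never increases and there are no ghosts.

*Proof of Theorem 2.* Here $\epsilon=1$ and $D\sim2\kappa\sqrt N$, so (17) gives (4) and the analogous formula for $\sigma_p^2$. Moreover $\Xi_t=S_t$ and $\rho/(3\sigma)\to\ell$. By (16) and Berry–Esseen,
$$\mathbb E|z_{t+1}-z_t+\ell s_{t+1}|=o(1),\qquad\Pr(s_{t+1}=1\mid\mathcal F_t)=\Phi(z_t)+o(1).$$
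Let $\mu_N$ be the time-averaged law of $z_t$, and let $\mathcal P$ be the transition operator of (3). Telescoping in time gives $\int(\mathcal PF-F)\,d\mu_N\to0$ for every Lipschitz $F$.

Put $m=2\Phi-1$. The choice $F=(|z|-r)_+$, with $r\ge\ell$, yields
$$m(\ell)\,\mu_N\{|z|\ge r+\ell\}\le\mu_N\{r-\ell<|z|<r+\ell\}+o(1).$$
Summing over $r=\ell,3\ell,\dots,(2n-1)\ell$ shows that $\limsup\mu_N\{|z|\ge2n\ell\}\le1/(n\,m(\ell))$. So the $\mu_N$ are tight, and every limit is stationary for (3). Such a limit is a mixture of the $Q_\alpha$. The limit points of $J_N$ therefore lie in $[J_-,J_+]$.

For the upper bound, average $\varphi$ over two successive positions of the stationary walk. If $\ell\le2$, this gives
$$J(\alpha)\le\max_z\tfrac12\big[\varphi(z-\tfrac\ell2)+\varphi(z+\tfrac\ell2)\big]=\varphi(\tfrac\ell2)\max_ze^{-z^2/2}\cosh\tfrac{\ell z}2=\varphi(\tfrac\ell2).$$
For $\kappa\le0.27$ we have $\ell/2>0.378>\varphi(0.378)$, so $J_+<\ell/2$. If $\ell>2$, the same conclusion follows from $\varphi<1$.

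For the lower bound, stationarity of $z^2$ gives $\sum_zQ_\alpha(z)\,zm(z)=\ell/2$. As a function of $zm(z)$, $\varphi(z)$ is decreasing and convex. Indeed, its derivative is $-1/(2+m/(z\varphi))$, and
$$\frac{m(z)}{z\varphi(z)}=2\int_0^1e^{z^2(1-r^2)/2}\,dr$$
increases with $|z|$. For $\kappa\ge0.32$ we have $\ell/2<0.319<0.66\,m(0.66)$. Jensen's inequality gives $J_-\ge\varphi(0.66)>0.320>\ell/2$. ∎

For general $R$ we must estimate the ghost term. To prove clustering it suffices to do so near $x=0$, where an agent's wealth is almost independent of the market.

*Proof of Theorem 1(a).* Let $\Lambda_t$ be a random walk whose steps are $\epsilon\pm1$ with equal probabilities. Let $\Upsilon(y)$ be the expected number of times $t$ with $\Lambda_t\le y<\max_{u\le t}\Lambda_u$. This is the mean time that a player with losses $\Lambda_t$, started at height $y$, spends as a ghost.

By the renewal theorem for the overshoot [11], $\Upsilon(y)$ has a limit $\Upsilon_\infty$ as $y\to\infty$. This includes the lattice case, in which $\Upsilon$ is constant on lattice cells. Let $W$ have the stationary law of $\max_{u\le t}\Lambda_u-\Lambda_t$. Integrating over $y$ gives $\int_0^Y\Upsilon=(Y/\epsilon)\,\mathbb EW+o(Y)$, so $\epsilon\Upsilon_\infty=\mathbb EW$.

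We bound $\mathbb EW$ by Kingman's method for queues [12]. With $\xi$ an independent step, $W$ has the same law as $(W-\xi)_+$. Put $L=(\xi-W)_+$. Taking first and second moments gives
$$\mathbb EL=\epsilon,\qquad\frac1{2\epsilon}-\mathbb EW=\frac{\mathbb EL^2-\epsilon^2}{2\epsilon}.$$
Also $\Pr(L=1+\epsilon)=\frac12\Pr(W=0)\ge\frac12\Pr(L>0)$. For $\beta=2\sqrt2-2$, the function $r^2-\beta r$ equals $1-\beta$ at $r=1$ and is everywhere at least $-\beta^2/4=-(1-\beta)$. Applying this to $r=L/(1+\epsilon)$ gives $\mathbb EL^2\ge\beta(1+\epsilon)\epsilon$. Hence
$$\frac1{2\epsilon}-\mathbb EW\ge(\sqrt2-1)(1+\epsilon)-\frac\epsilon2\ge2\sqrt2-\frac52>0.328 .\tag{20}$$

Now consider an actual agent with $|x_i|\le2\delta\le\epsilon/2$. In each round its conditional probability of losing is within $\delta+o(1)$ of $1/2$. Start when $y_i$ first falls below a large constant $Y$. For the next $n$ rounds its losses can be coupled with those of $\Lambda$, except with probability $n\delta+o(1)$. Its drift is at most $-\epsilon/2$, so its expected ghost time after these $n$ rounds tends to zero as $n\to\infty$, uniformly in $N$ and $\delta$.

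Choosing first $Y$, then $n$, then $\delta$ makes the mean ghost time arbitrarily close to $\Upsilon_\infty$. Such agents are born at rate $2\delta b=2\delta\epsilon\rho$. Therefore
$$\limsup_{\delta\to0}\ \limsup_{N\to\infty}\ \frac{\mathcal G(\mathbf 1_{|x|\le2\delta})}{2\delta}\le\mathbb EW .$$

In (17) take $f=(\mathbf 1_{|x|\le2\delta}-\mathbf 1_{|x|\ge1-2\delta})/(2\delta)$, so that $\langle x^2f\rangle=-1+O(\delta)$. Ghosts near $|x|=1$ only increase the right side. For $\kappa\le1/6$ we have $2\sqrt6\,\kappa J_N\le2\sqrt6\,\varphi(0)/6<0.326$. With (20), this gives $\liminf D\langle fP\rangle>0$ for small $\delta$, which is the first assertion.

For the second take $f=x^2-\frac13$. Since $1/(2\epsilon)\ge1/2$, (17) gives
$$D\langle fP\rangle\le-0.174\cdot\tfrac4{45}+\tfrac13\,\mathcal G(\mathbf 1_{|x|\le0.6})+o(1).$$
If $\epsilon\ge0.8$, an agent with $|x|\le0.6$ that retired $k$ rounds ago is a ghost with probability at most $e^{-k/50}$. A ghost that retired at most $n$ rounds ago has $0\le y_i<n(1-\epsilon)$. When $n(1-\epsilon)<2$, Lemma 3 and (15) show that this interval contains on average $\rho n(1-\epsilon)+o(\rho)$ agents. Thus
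$$\mathcal G(\mathbf 1_{|x|\le0.6})\le n(1-\epsilon)+3\sum_{k>n}e^{-k/50}+o(1).$$
Choose $n$ large, and then $R_0$ small. ∎

Self-segregation requires a bound on the ghosts of every type. We obtain it by removing the logarithms from Lemma 2.

*Proof of Theorem 1(b).* Fix $t_1\in[\Theta,2\Theta)$, and put $n_0=\lceil N^{1/100}\rceil$ and $t_0=t_1-n_0$. Call a time $t\in[t_0,t_1]$ *regular* if the whp estimates we use hold up to time $t$, and if
$$\mathcal R_r\le N^{2/5},\qquad\big|\Xi_r-\Xi_{r-1}+\tfrac13\rho s_r\big|\le N^{2/5}\qquad(t_0-n_0\le r\le t).$$
By Markov's inequality, $t_1$ is regular except with probability $O(N^{-1/100})$. By Lemma 2 the exceptional event contributes $o(1)$ to the means of $\Omega_{t_1}$, of $|z_{t_1}|$, and of the number of ghosts divided by $\rho$.

At a regular time $|\Xi_t-\hat S_t|\le3\rho$. Shift the whole sequence $X$ by a constant, chosen at time $t_0$, so that $X_{t_0}=-3\Xi_{t_0}/\rho$. Define $M_t$ from the shifted sequence. The shift is $\tilde O(1)$, so $M_{t_0}=\tilde O(1)$. Over $n_0$ rounds $\zeta$ changes by $o(1)$, and the errors in the increments of $\Xi$ total $o(\rho)$. Hence $|\hat S_t+\rho X_t/3|\le4\rho$ at regular times.

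For fixed bounded $f\ge0$ we claim that at regular times, whp,
$$\sum_{\text{ghosts}}f(x_i)\le\rho\,\big\langle f\cdot(|x|\Omega_t+C)\big\rangle+o(\rho).\tag{21}$$
Ghosts for which the bracket in (12) is nonpositive have $0\le y_i<|x_i|\lceil\Omega_t\rceil$, and Lemma 3 bounds their contribution as claimed. The remaining ghosts retired $k=\tilde O(1)$ rounds ago. By Lemma 3, the agents retiring in one such round have total $f$-weight at most $2\rho\langle f\rangle+o(\rho)$. Given the entire evolution of the active population, their brackets are independent, and each is positive with probability at most $e^{-\epsilon^2k/8}$. Summing over $k$ and using Hoeffding's inequality proves (21).

It follows that (13) and (14) hold at regular times with $\mathcal E=C$. Take $\kappa$ large and put
$$M_*=\kappa^{2/3},\qquad\lambda=\kappa^{-1/2},\qquad\Psi_t=e^{\lambda(1-\theta)M_t}+e^{\lambda|X_t|}.$$
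In one round each term of $\Psi$ grows by a factor at most $1+3\lambda$. Suppose that $t$ is regular and $M_t\ge M_*$.

- If $|X_t|\le M_t-2$, the first term is multiplied by $e^{-\lambda(1-\theta)\epsilon/8}$.
- If $|X_t|\ge(1-2\theta)M_t$, then (14) gives $z_t\operatorname{sgn}X_t\le-c\kappa^{-1/3}$, because $\rho/\sigma\ge c/\kappa$. By Berry–Esseen, $|X_t|$ has drift at most $-c\kappa^{-1/3}$. The second term is then multiplied in conditional mean by at most $1-c\lambda\kappa^{-1/3}+C\lambda^2$.

At least one of the two conditions holds. If one fails, the corresponding term is at most $e^{-\lambda(\theta M_*-2)}$ times the other, and this factor is exponentially small in $\kappa^{1/6}$. Including the case $M_t<M_*$, we conclude that at every regular time
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le(1-c\kappa^{-5/6})\,\Psi_t+3e^{\lambda M_*}.$$

Iterate this $n_0$ times on the decreasing events of regularity, starting from $\Psi_{t_0}=e^{\tilde O(1)}$. For large $N$ we get $\mathbb E[\Psi_{t_1};\,t_1\text{ regular}]\le C\kappa^{5/6}e^{\lambda M_*}$. Jensen's inequality then gives $\mathbb E[M_{t_1};\,t_1\text{ regular}]\le C\kappa^{2/3}$.

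Since $\Omega_t\le2M_t$ and $\rho/\sigma\le C/\kappa$, the bounds (13) and (21) now give
$$|J_N-\varphi(0)|\le C\kappa^{-1/3}+o(1),\qquad|\mathcal G(f)|\le C\kappa^{2/3}\langle|f|\rangle+o(1).$$
Divide (17) by $2\kappa$, and use $D\sim2\kappa\epsilon\sqrt N$ and $\sqrt6\,\varphi(0)=\sqrt{3/\pi}$. With $f=f_I$ this proves (2). The remaining assertions follow for large $\kappa_0$, from $U[0,\delta]-U[\frac12-\delta,\frac12+\delta]\ge\frac12$ and from the choice $f=x^2-\frac13$. ∎

In conclusion, for uniform initial wealth and at times $N^{1/2+\gamma}$ with $0<\gamma<1/8$, the EMG with any fixed $0\le R<1$ changes from clustering to self-segregation on the scale $|d|\sim\sqrt N$. For $R=0$ the leading correction to $P$ is a parabola, the error-function walk is exact in the limit, and the change of sign occurs between $\kappa=0.27$ and $\kappa=0.32$.

Three questions remain open. We have not shown that $\kappa_0(R)$ stays bounded as $R\to1$, so the factor $1-R$ in (1) is established only on the clustering side. For $R>R_0$ our clustering statement compares cautious with extreme agents and does not determine the sign of $\sigma_p^2-1/12$. Finally, the argument does not cover the limit $t\to\infty$ taken before $N\to\infty$, or a start in which all agents have zero wealth.
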